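# Joint Breakpoint Selection in Competitive Facility Location with Market Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Competitive facility location with market expansion and a customer-centric objective can be solved by replacing the contribution of each of $N$ customer types with a piecewise linear function. Optimal breakpoints are known for one customer at a time. For an error of $\epsilon$ per customer, their total number is of order $N/\sqrt\epsilon$. We ask how many are needed when only the *sum* has to be accurate.

Suppose that at most $C$ of $m$ sites are opened, and let $d=C\log(em/C)$. Assume that the market-expansion function, concave or not, has two bounded derivatives. If the customers' weights and gains in consumer surplus are bounded, then
$$O\big(\min\{N\epsilon^{-1/2},\ N^{3/4}d^{1/4}\epsilon^{-1/2},\ d\epsilon^{-2}\}\big)$$
breakpoints give an error of at most $\epsilon N$ on every feasible solution. For a relative error $\epsilon$, the count becomes
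$$\min\{N\epsilon^{-1/2},\ N^{3/4}(mC)^{1/4}\epsilon^{-1/2},\ N^{2/3}m^{1/3}\epsilon^{-2/3},\ m\epsilon^{-2}\},$$
up to factors polylogarithmic in $m$ and in the range of the attractions. This second bound requires concave contributions, or customer-centric weights that are at least a fixed multiple of the demands.

We also prove worst-case lower bounds for all approximations that are sums of one piecewise linear function per customer. They hold for smooth expansion functions, small $\epsilon\ge m^{-O(1)}$, and $C$ above a constant. The first bound is optimal up to a constant factor when side constraints are allowed. The second is optimal up to a factor $m^\theta$, for any fixed $\theta>0$.

## 1 Introduction

In choice-based competitive facility location, a firm selects sites, and customers divide their demand between these sites and those of a competitor according to a logit model. Le, Mai, Duong and Ha (2024) enrich this model in two ways. Total demand grows with consumer surplus, and consumer surplus itself enters the objective. The objective is then a sum of $N$ nonlinear functions of one variable, one per customer type. They replace each function with a piecewise linear one and solve the resulting mixed-integer linear program (MILP), whose size is governed by the total number of breakpoints.

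For a concave contribution, Le et al. find the smallest inner-approximation with error $\epsilon$. It has $\Theta(\epsilon^{-1/2})$ breakpoints. Adding up over customers gives an error of $N\epsilon$ with $\Theta(N\epsilon^{-1/2})$ breakpoints.

The firm, however, needs only the sum to be accurate, and customers can far outnumber decisions. The largest benchmark of Le et al. has $82{,}341$ customer types, $59$ candidate sites and at most $10$ openings. There is room for the errors of different customers to cancel, although they would have to cancel on all feasible solutions at once. This leads to our question: *what is the smallest total number of breakpoints when they are selected jointly?*

Our **contributions** are the following. The standing smoothness assumption is stated in Section 3.

- **Additive error.** We place a random, unbiased piecewise linear function between the inner and outer approximations. When $d\le N\le d/\epsilon^2$ and gains in surplus are bounded, this saves a factor of order $(N/d)^{1/4}$. Concave contributions stay concave, so they need no additional binary variables (Theorem 1).

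- **Relative error.** For concave contributions, a relative guarantee brings a new regime, $N^{2/3}m^{1/3}\epsilon^{-2/3}$ up to logarithmic factors. The result holds for any sum of twice continuously differentiable, non-decreasing concave functions of non-negative linear forms, normalized to vanish at zero (Theorem 2).

- **Non-concave market expansion.** The additive bound needs no concavity. The relative bound also extends to non-concave expansion when the customer-centric weights are at least a fixed multiple of the demands (Corollary 1).

- **Lower bounds.** For smooth expansion functions, small $\epsilon\ge m^{-O(1)}$ and $C$ above a constant, none of the exponents can be improved. Moreover, approximations that are inner for all customers, or outer for all customers, can require $\Omega(N\epsilon^{-1/2})$ breakpoints even when selected jointly (Theorem 3).

For illustration, take $N=m^2$, $C=m$ and $\epsilon=1/m$. Separate optimization uses about $m^{5/2}$ breakpoints, and sampling bounds give about $m^3$. The worst-case exponent is in fact $9/4$ for additive error and $7/3$ for relative error.

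**Paper Outline:** Section 2 reviews earlier work and Section 3 states the problem. Sections 4 and 5 treat additive and relative error. Section 6 gives the lower bounds and Section 7 concludes. The proofs are in the appendix.

**Notation:** We write $[m]=\{1,\dots,m\}$, $x^+=\max\{x,0\}$ and $\Delta_hf(t)=f(t+h)-f(t)$. Logarithms are natural unless a base is shown.

## 2 Literature Review

The maximum capture problem under the logit model goes back to Benati and Hansen (2002). Leading exact methods rely on outer-approximation (Ljubić and Moreno, 2018; Mai and Lodi, 2020). With elastic demand, Aboolian et al. (2007) linearize by tangents and Le et al. (2024) by chords. Pham and Mai (2026) use a similar breakpoint search for assortment and pricing.

The number of pieces needed for a single function has been studied at length (Rote, 1992; Magnanti and Stratila, 2012; Duguet et al., 2026). Veldt et al. (2021) approximate sums of concave functions of cardinalities by finding the optimal number of pieces for each summand. In this literature, accuracy is imposed function by function. It accounts for the first term in each of our bounds.

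The last term in each upper bound is also essentially known. For additive error it comes from Maurey's sampling argument (see Barron, 1993), of which Klusowski and Barron (2018) give a stratified refinement. For relative error it comes from sparsification, which reduces suitable sums to about $m/\epsilon^2$ reweighted terms (Jambulapati et al., 2024; Khanna et al., 2024; Bao et al., 2026). These sparsifiers give no reduction in the number of customers once $N<m/\epsilon^2$. To our knowledge, the intermediate terms and their lower bounds are new.

We borrow several tools.

- The decomposition of a distribution into two-point distributions with the same mean comes from the Skorokhod embedding (Durrett, 2019).
- Cancellation between independent unbiased summaries is used by Huang et al. (2011) for distributed quantiles, where the summands are step functions.
- The chain of sets in Lemma 3 is a dyadic principal partition (Fujishige, 1980). Such chains are used for sparsification by Quanrud (2024) and, together with a chaining argument, by Bao et al. (2026).
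- The increment inequality (4) has the form used by Jambulapati et al. (2024). Its factor $K^{-3}$ is what produces our new regime.
- The switching step in the lower bounds follows the usual proof of the mixed-norm inequality of Littlewood (1930).

## 3 Problem Formulation

Let $V_{ni}\ge0$ be the attraction of site $i\in[m]$ for customer type $n\in[N]$. We allow $V_{ni}=0$ for a site that the customer does not consider. Let $U_n^c>0$ be the competitor's total attraction, and put
$$w_n(S)=\sum_{i\in S}V_{ni}/U_n^c .$$
Given demands $q_n\ge0$, customer-centric weights $\alpha_n\ge0$ and a market-expansion function $g$, define
$$\Psi_n(w)=q_n\,g\big(\log U_n^c+\log(1+w)\big)\frac{w}{1+w}+\alpha_n\log(1+w),\qquad F(S)=\sum_{n\in[N]}\Psi_n(w_n(S)).$$
This is the objective of Le et al. minus the constant $\sum_n\alpha_n\log U_n^c$, so that $F(\emptyset)=0$.

The objective is maximized over a family $\mathcal X\subseteq\{S:|S|\le C\}$, where $1\le C\le m$. The family may encode side constraints. With $d=C\log(em/C)$, we have $|\mathcal X|\le e^d$.

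**Assumption 1.** On $[\min_n\log U_n^c,\infty)$, the function $g$ is twice continuously differentiable. It satisfies $0\le g\le1$, $0\le g'\le\gamma$ and $|g''|\le\gamma$ for some $\gamma\ge1$.

This covers a fixed market ($g\equiv1$) and the logistic function. When all $U_n^c\ge1$, it also covers $t/(t+a)$ and $1-e^{-at}$ for $a>0$. Differentiating twice gives
$$(1+w)^2\Psi_n''(w)=q_n\Big[\frac{w}{1+w}(g''-g')+\frac{2}{1+w}(g'-g)\Big]-\alpha_n. \tag{1}$$
The bracket is at most $2\gamma$ in absolute value, so
$$|\Psi_n''(w)|\le\frac{A_n}{(1+w)^2},\qquad A_n=2\gamma q_n+\alpha_n. \tag{2}$$

By (1), $\Psi_n$ is concave whenever $g''\le g'\le g$. For concave $g$ on $[0,\infty)$ and $U_n^c\ge1$, this follows from $g'(0)\le g(0)$. That is the inequality used in the proof of Theorem 1 of Le et al., although their statement prints it in the opposite direction.

**Definition 1.** A *surrogate* is a function $\widetilde F(S)=\sum_n\Gamma_n(w_n(S))$ with each $\Gamma_n$ continuous and piecewise linear. Its *size* is the total number of breakpoints, meaning changes of slope, of $\Gamma_1,\dots,\Gamma_N$. It has *additive error* $E$ if $|\widetilde F-F|\le E$ on $\mathcal X$. It has *relative error* $\epsilon$ if $|\widetilde F-F|\le\epsilon F$ on $\mathcal X$.

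Each $\Gamma_n$ is an affine function plus one term $c\min\{w,t\}$ per breakpoint $t$. In a maximization MILP, a term with $c>0$ costs one continuous variable and two inequalities. A term with $c<0$ also costs a binary variable. A maximizer of the surrogate loses at most $2E$ in the additive case, and at most a fraction $2\epsilon$ of the optimum in the relative case.

For $0<\epsilon<1$, our results are expressed through
$$B_{\rm add}=\min\Big\{\frac{N}{\epsilon^{1/2}},\ \frac{N^{3/4}d^{1/4}}{\epsilon^{1/2}},\ \frac d{\epsilon^2}\Big\},$$
$$B_{\rm rel}=\min\Big\{\frac{N}{\epsilon^{1/2}},\ \frac{N^{3/4}(mC)^{1/4}}{\epsilon^{1/2}},\ \frac{N^{2/3}m^{1/3}}{\epsilon^{2/3}},\ \frac m{\epsilon^2}\Big\}.$$

## 4 Between Inner and Outer Approximations

On an interval, a concave function lies in the triangle formed by its chord and its two end tangents. The chord always errs downward and the tangents always err upward. The function is nevertheless an exact average of concave functions inside this triangle, each with at most two breakpoints. Applying this on a partition of the interval gives the following lemma.

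**Lemma 1.** *Let $f$ be concave and twice continuously differentiable on $[a,b]$. Put $\Delta=f'(a)-f'(b)$ and let $K\ge1$ be an integer. There is a random concave piecewise linear function $G$, with at most $4K$ breakpoints, that has the same values and slopes as $f$ at $a$ and $b$ and satisfies*
$$\mathbb E\,G=f,\qquad |G-f|\le\frac{(b-a)\Delta}{4K^2},\qquad |G'-f'|\le\frac\Delta K .$$
*The last inequality holds away from the breakpoints.*

We draw these functions independently for different customers. Let $R$ be the least positive integer such that $1+w_n(S)\le2^R$ for all $n$ and all $S\in\mathcal X$. Thus $R$ measures the largest attainable gain in consumer surplus. Let $A=\sum_nA_n$.

**Theorem 1.** *Under Assumption 1, for every $\epsilon\in(0,1)$, there is a random surrogate of size at most $17R^2B_{\rm add}$ that has additive error $\epsilon A$ with probability at least $1-2e^{-7d}$. Each $\Gamma_n$ is concave if $\Psi_n$ is concave.*

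For bounded $q_n$, $\alpha_n$ and $\gamma$, we have $A=O(N)$, so the error is of the same order as in Le et al. In the middle regime, each customer is given the much looser tolerance $\epsilon\sqrt{N/d}$, and cancellation restores the accuracy of the sum.

## 5 Relative Error

A newcomer may capture only a small part of the market. An error proportional to the whole market is then uninformative, and relative error is the better measure.

### 5.1 Concave Contributions

In this subsection, the $\Psi_n$ may be any twice continuously differentiable, concave, non-decreasing functions on $[0,\infty)$ with $\Psi_n(0)=0$. Let $\rho$ be the least positive integer such that $w_n([m])\le2^\rho w_n(\{i\})$ whenever $w_n(\{i\})>0$.

The first step is to control both the error and its increments.

**Lemma 2.** *Let $f$ be a function of this kind, let $a>0$, and let $K,\rho\ge1$ be integers. There is a random concave non-decreasing piecewise linear function $G$ on $[0,2^\rho a]$ with at most $8\rho K$ breakpoints and $\mathbb E\,G=f$. For all $w\le w'$ in $\{0\}\cup[a,2^\rho a]$, the error $\xi=G-f$ satisfies*
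$$|\xi(w)|\le\frac{f(w)}{4K^2},\qquad|\xi(w')-\xi(w)|\le\frac{2f(w'-w)}K, \tag{3}$$
$$|\xi(w')-\xi(w)|^2\le\frac{f(w')\,f(w'-w)}{K^3}. \tag{4}$$

The second step is to rank the sites and give each customer a score $s_n$, which determines its share of the breakpoints. Write $f_n(S)=\Psi_n(w_n(S))$.

**Lemma 3.** *Suppose that $F(\{i\})>0$ for all $i$. There are an integer $j_0$, sets $\emptyset=Z_{j_0}\subseteq Z_{j_0+1}\subseteq\cdots\subseteq[m]$, and numbers $s_n\ge0$ with $\sum_ns_n\le2m$, such that for all $j\ge j_0$ and all $n$:*

1. *$2^j|T|\le F(T)$ for every $T$ disjoint from $Z_j$;*
2. *$f_n(Z_j)\le2^js_n$;*
3. *$f_n(S)\le2s_nF(S)$ for every $S\subseteq[m]$.*

To bound the error at a set $S$, we remove its sites along this chain. The first property limits the number of sets that can appear at each level. The second, combined with (4), limits the variance of each step.

**Theorem 2.** *Suppose that every $\Psi_n$ is twice continuously differentiable, concave and non-decreasing, with $\Psi_n(0)=0$. For every $\epsilon\in(0,1)$, there is a random surrogate with concave $\Gamma_n$ that, with probability at least $1/2$, has relative error $\epsilon$ and size*
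$$O\big(\rho\log^3(2m)\,B_{\rm rel}\big).$$
*The implied constant is absolute.*

### 5.2 General Non-concave Market Expansion

By (1), any convexity created by market expansion is offset by a fixed multiple of $q_n\log(1+w)$. The customer-centric term has exactly this form, which gives the following extension.

**Corollary 1.** *Suppose that Assumption 1 holds and that $\alpha_n\ge\lambda q_n$ for all $n$, where $\lambda>0$. For every $\epsilon\in(0,1)$, there is a surrogate with relative error $\epsilon$ and size*
$$O\big((1+\gamma/\lambda)^2\rho\log^3(2m)\,B_{\rm rel}\big).$$

## 6 Lower Bounds on the Number of Breakpoints

Fix $q,\alpha\ge0$ and an infinitely differentiable $g$ satisfying Assumption 1 on $[0,\infty)$. Consider instances with $U_n^c=1$, $q_n=q$ and $\alpha_n=\alpha$. All customers then have the same function $\Psi_n=\psi$, which we assume is not identically zero. The classical maximum capture problem, with $g\equiv1$ and $\alpha=0$, is included.

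**Theorem 3.** *Fix $\psi$ as above, $\kappa\ge1$ and $\theta\in(0,1/2]$. There are positive constants $c,\epsilon_0,C_0,m_0$, depending only on $\psi,\kappa,\theta$, with the following property. Let*
$$m\ge m_0,\qquad C_0\le C\le m,\qquad N\ge1,\qquad m^{-\kappa}\le\epsilon\le\epsilon_0 .$$
*Then each statement below holds for some choice of attractions $V_{ni}\ge0$, with $\mathcal X=\{S:|S|\le C\}$.*

*(i) Every surrogate with additive error $\epsilon N$ has size at least $cB_{\rm add}$.*

*(ii) Every surrogate with relative error $\epsilon$ has size at least $cm^{-\theta}B_{\rm rel}$.*

*(iii) Every surrogate with additive error $\epsilon N$ that has $\Gamma_n\le\Psi_n$ for all $n$, or $\Gamma_n\ge\Psi_n$ for all $n$, at all attainable arguments, has size at least $cN\epsilon^{-1/2}$.*

*The instance in (ii) has $\rho=O(\log m)$. Those in (i) and (iii) have $R=O(\log C)$. Statements (i) and (iii) remain true, with $R=O(1)$, after adding side constraints that allow at most one site from each of certain disjoint blocks.*

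In this range of parameters, Theorem 1 is therefore optimal up to a constant factor when side constraints are allowed. Under the cardinality constraint alone, it is optimal up to a factor $O(\log^2C)$. Theorem 2 and Corollary 1 are optimal up to $m^\theta$ and logarithmic factors. Parts (i) and (ii) place no restriction on the shapes or slopes of the $\Gamma_n$.

The difficulty is that a surrogate could coordinate its errors better than independent random choices do. We rule this out by giving customers arguments that vary in distinguishable ways.

Let $p\ge4$ be a power of two. Let $\Sigma$ be a list of $p^4$ vectors in $\{-1,1\}^p$ whose uniform distribution is invariant under negation and has 4-wise independent coordinates. A standard construction evaluates each polynomial of degree at most three over $\mathbb F_p$ at all field elements and applies a non-trivial additive character.

A *group* consists of $P\le p^r$ customers labelled by distinct words $u(n)\in[p]^r$. Given $t_0,h>0$ and an even integer $K\ge2$, put $\eta=h/K$. An *address* is a tuple
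$$y=(k,\sigma^1,\dots,\sigma^r)\in\{0,\dots,K-1\}\times\Sigma^r .$$
It gives customer $n$ the argument
$$a_n(y)=t_0+k\eta+h\sum_{s=1}^r\frac{1+\sigma^s_{u_s(n)}}2 .$$
Write $e_n=\psi-\Gamma_n$. Adding $\eta$ to every argument in the group changes the group's error by
$$D(y)=\sum_n\big[e_n(a_n(y)+\eta)-e_n(a_n(y))\big].$$

**Lemma 4.** *For each $r\ge1$, there are $t_0,h,c_1>0$, depending only on $\psi$ and $r$, with the following property. If the functions $\Gamma_n$ of a group have at most $PK/4$ breakpoints in total, then for every real $v$ and a uniformly random address $y$,*
$$\mathbb E\,|D(y)+v|\ge c_1\sqrt P/K^2 .$$

Thus errors within a group cancel no faster than a square root. The proof of Theorem 3 adds sites that switch the increment $\eta$ separately for each group, so that errors of different groups can be made to add up.

## 7 Conclusion

Breakpoints that are optimal for each customer need not be optimal for the objective. Unbiased random approximations reduce the total count by a polynomial factor over a wide range of parameters, including ranges where sparsification bounds remove no customers. Under the assumptions of Theorem 3, the resulting exponents are the best possible, and they differ between additive and relative error.

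The lower bounds concern uniformly accurate surrogates in the sense of Definition 1. They do not cover lifted MILP formulations or aggregation into new artificial customers. The constructions are randomized, their constants are not optimized, and we have not tested them computationally. Removing the factor $m^\theta$ from the relative lower bound remains open.

## References

Aboolian, R., Berman, O., Krass, D. (2007). Competitive facility location model with concave demand. *European J. Oper. Res.* 181.

Bao, Z., Cai, D., Chen, X., He, Y., Zhang, C. (2026). Nearly optimal submodular sparsification, with and without cardinality constraints. arXiv:2606.20777.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.

Benati, S., Hansen, P. (2002). The maximum capture problem with random utilities: problem formulation and algorithms. *European J. Oper. Res.* 143.

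Duguet, A., Ngueveu, S. U., Lamothe, F. (2026). On the minimum number of linear pieces required to approximate nonlinear functions under an accuracy constraint. arXiv:2609.28794.

Durrett, R. (2019). *Probability: Theory and Examples*, 5th ed. Cambridge University Press.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5.

Huang, Z., Wang, L., Yi, K., Liu, Y. (2011). Sampling based algorithms for quantile computation in sensor networks. *SIGMOD*.

Jambulapati, A., Lee, J. R., Liu, Y. P., Sidford, A. (2024). Sparsifying generalized linear models. *STOC*. arXiv:2311.18145.

Khanna, S., Putterman, A., Sudan, M. (2024). Almost-tight bounds on preserving cuts in classes of submodular hypergraphs. *ICALP*.

Klusowski, J. M., Barron, A. R. (2018). Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inform. Theory* 64.

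Le, C., Mai, T., Duong, N. H., Ha, M. H. (2024). Competitive facility location with market expansion and customer-centric objective. arXiv:2412.17021.

Littlewood, J. E. (1930). On bounded bilinear forms in an infinite number of variables. *Quart. J. Math.* 1.

Ljubić, I., Moreno, E. (2018). Outer approximation and submodular cuts for maximum capture facility location problems with random utilities. *European J. Oper. Res.* 266.

Magnanti, T. L., Stratila, D. (2012). Separable concave optimization approximately equals piecewise-linear optimization. arXiv:1201.3148.

Mai, T., Lodi, A. (2020). A multicut outer-approximation approach for competitive facility location under random utilities. *European J. Oper. Res.* 284.

Pham, H. G., Mai, T. (2026). Constrained assortment and price optimization under generalized nested logit models. arXiv:2601.04220.

Quanrud, K. (2024). Quotient sparsification for submodular functions. *SODA*.

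Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48.

Veldt, N., Benson, A. R., Kleinberg, J. (2021). Approximate decomposable submodular function minimization for cardinality-based components. *NeurIPS*. arXiv:2110.14859.

# Appendix

## A Missing Proofs

We use two standard inequalities for independent mean-zero random variables $Y_n$.

- **Hoeffding.** If $|Y_n|\le c_n$, then $\Pr(|\sum_nY_n|>t)\le2\exp\big(-t^2/(2\sum_nc_n^2)\big)$.
- **Bernstein.** If $|Y_n|\le M$ and $\sum_n\operatorname{Var}Y_n\le v$, then $\Pr(|\sum_nY_n|>t)\le2\exp\big(-t^2/(2v+2Mt/3)\big)$.

### A.1 Proof of Lemma 1

We first construct a function with two breakpoints. If $\Delta=0$, take $G=f$. Otherwise let $\mu$ be the probability measure on $[a,b]$ with density $-f''/\Delta$. Then
$$f(w)=f(a)+f'(a)(w-a)-\Delta\int(w-t)^+\,\mu(dt). \tag{5}$$
Let $c$ be the mean of $\mu$, and let $M=\int(t-c)^+\mu(dt)=\int(c-t)^+\mu(dt)>0$.

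Draw a pair $u<c<v$ with law $(v-u)\,\mu(du)\,\mu(dv)/M$. Writing $v-u=(v-c)+(c-u)$ shows that this law has total mass one. Let $\nu$ put mass $(v-c)/(v-u)$ at $u$ and mass $(c-u)/(v-u)$ at $v$. Every such $\nu$ has mass one and mean $c$. Integrating over $v$ shows that $\mathbb E\,\nu=\mu$ to the left of $c$, and integrating over $u$ shows the same to the right.

Define $G$ by (5) with $\nu$ in place of $\mu$. Then $G$ is concave, has two breakpoints, and satisfies $\mathbb E\,G=f$. Since $\nu$ and $\mu$ have the same mass and mean, $G$ and $f$ have the same values and slopes at both ends.

Both derivatives lie in $[f'(b),f'(a)]$, so $|G'-f'|\le\Delta$. Both graphs lie between the chord and the end tangents. If $s$ is the slope of the chord, the vertical height of this triangle is
$$(b-a)\frac{(f'(a)-s)(s-f'(b))}{\Delta}\le\frac{(b-a)\Delta}4 .$$

For general $K$, cut $[a,b]$ at $K-1$ equally spaced points, and also at $K-1$ points where the slope has fallen by the successive multiples of $\Delta/K$. This gives at most $2K$ cells. Each has length at most $(b-a)/K$ and a fall in slope of at most $\Delta/K$. Apply the construction on each cell. Values and slopes agree at the cuts, so the pieces form a concave function with no further breakpoints. ∎

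### A.2 Proof of Theorem 1

Discard customers with $A_n=0$, for which $\Psi_n=0$. Write $\Psi_n=f^+-f^-$, where
$$f^-(w)=-\int_0^w(w-t)\,(\Psi_n''(t))^+\,dt .$$
Both $f^+$ and $f^-$ are concave, and $f^-=0$ if $\Psi_n$ is concave.

Apply Lemma 1 with parameter $K_n$ to both functions on each interval $b\le1+w\le2b$, for $b=1,2,4,\dots,2^{R-1}$. Such an interval has length $b$. By (2), the two falls in slope on it sum to $\int|\Psi_n''|\le A_n/(2b)$. Subtracting the two approximations gives $\Gamma_n$ with at most $8RK_n$ breakpoints and
$$\mathbb E\,\Gamma_n=\Psi_n,\qquad|\Gamma_n-\Psi_n|\le A_n/(4K_n^2).$$

Make these draws independently, with $K_n=\lceil\sqrt{NA_n/(\delta A)}\,\rceil$ for a parameter $\delta\in(0,1]$. Each customer then has error at most $\delta A/(4N)$. By Cauchy–Schwarz, the size is at most
$$8R\,(N+N\delta^{-1/2})\le16RN\delta^{-1/2}.$$
The three cases below correspond, in order, to the three terms attaining the minimum in $B_{\rm add}$.

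**Case 1: $N\le d$.** Take $\delta=\epsilon$. The total error is always at most $\epsilon A$.

**Case 2: $d<N\le d/\epsilon^2$.** Take $\delta=\epsilon\sqrt{N/d}$. The size is at most $16RN^{3/4}d^{1/4}\epsilon^{-1/2}$. For fixed $S\in\mathcal X$, Hoeffding's inequality gives
$$\Pr\big(|\widetilde F(S)-F(S)|>\epsilon A\big)\le2\exp(-8\epsilon^2N/\delta^2)=2e^{-8d}.$$
A union bound over $\mathcal X$ completes this case.

**Case 3: $N>d/\epsilon^2$.** Here we sample breakpoints instead. For $0\le w\le W=2^R-1$,
$$\Psi_n(w)=\Psi_n'(W)\,w-\int_0^W\Psi_n''(t)\min\{w,t\}\,dt .$$
Keep all the linear terms. Draw $n$ with probability $A_n/A$, and draw $t\in[0,W]$ with density $1/((1+t)R\log2)$. The quantity
$$-\frac{AR\log2}{A_n}\,(1+t)\,\Psi_n''(t)\min\{w_n(S),t\}$$
is an unbiased estimate of the remaining part of $F(S)$. By (2), its absolute value is at most $AR$. It has one breakpoint, and it is concave in $w_n(S)$ if $\Psi_n$ is concave.

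Average $\lceil16R^2d/\epsilon^2\rceil$ independent copies. Hoeffding's inequality again bounds the failure probability for each $S$ by $2e^{-8d}$, and the union bound applies. ∎

### A.3 Proof of Lemma 2

Apply Lemma 1 on $[0,a]$ and on each $[b,2b]$ with $b=a,2a,\dots,2^{\rho-1}a$. The resulting $G$ is concave and unbiased, and has at most $4K(\rho+1)\le8\rho K$ breakpoints. Its final slope is $f'(2^\rho a)\ge0$, so it is non-decreasing. Also $\xi(0)=0$.

On $[b,2b]$, the slope of $f$ falls by at most $f'(b)\le f(b)/b$. For $u$ in this interval we therefore have
$$|\xi(u)|\le\frac{f(b)}{4K^2}\le\frac{f(u)}{4K^2},\qquad|\xi'(u)|\le\frac{f(b)}{bK}\le\frac{2f(u)}{uK}.$$
This proves the first inequality in (3). It also gives
$$|\xi(w')-\xi(w)|\le f(w')/(2K^2). \tag{6}$$

For the second inequality in (3), recall that $f(u)/u$ is non-increasing. If $0<w'-w\le w$, then $w\ge a$, and integrating the bound on $\xi'$ gives
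$$|\xi(w')-\xi(w)|\le\frac{2(w'-w)f(w)}{wK}\le\frac{2f(w'-w)}K .$$
If $w'-w>w$, then $f(w')\le2f(w'-w)$, and (6) suffices.

Multiplying the second inequality in (3) by (6) gives (4). ∎

### A.4 Proof of Lemma 3

Each $f_n$ is monotone and subadditive, and so is $F$. Choose $j_0$ with $2^{j_0}m<\min_iF(\{i\})$, and set $Z_{j_0}=\emptyset$. For $j>j_0$, let $Z_j$ minimize $F(Z)-2^j|Z|$ over all $Z\supseteq Z_{j-1}$.

Property 1 holds for $j=j_0$ by the choice of $j_0$. For $j>j_0$, comparing $Z_j$ with $Z_j\cup T$ gives
$$2^j|T|\le F(Z_j\cup T)-F(Z_j)\le F(T).$$

Comparing $Z_j$ with $Z_{j-1}$ gives $F(Z_j)-F(Z_{j-1})\le2^j|Z_j\setminus Z_{j-1}|$. Hence
$$\sum_{j>j_0}2^{-j}F(Z_j)\le\sum_{i>j_0}2^i|Z_i\setminus Z_{i-1}|\sum_{j\ge i}2^{-j}\le2m .$$
The numbers $s_n=\sum_{j>j_0}2^{-j}f_n(Z_j)$ therefore sum to at most $2m$ and satisfy Property 2.

For nonempty $S$, choose $j$ with $F(S)<2^j\le2F(S)$. Then $j>j_0$, and Property 1 forces $S\setminus Z_j=\emptyset$. Thus $f_n(S)\le f_n(Z_j)\le2^js_n\le2s_nF(S)$. ∎

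### A.5 Proof of Theorem 2

Discard customers with $f_n\equiv0$. For each remaining customer, $\Psi_n(w)>0$ whenever $w>0$. A site with $F(\{i\})=0$ then affects no remaining customer and can be ignored. Lemma 3 now applies, and all $s_n$ are positive.

Draw the functions $G_n$ independently from Lemma 2, taking $a$ to be the least positive value of $w_n(\{i\})$. We give a choice of the parameters $K_n$ for each term of $B_{\rm rel}$.

**First term.** Take $\Gamma_n=G_n$ and $K_n=\lceil\epsilon^{-1/2}\rceil$, and use (3).

**Second term.** We may assume $N\le m/\epsilon^2$, since otherwise the fourth term is the smallest. Take $\Gamma_n=G_n$ and $K_n=\lceil(ds_n/\epsilon^2)^{1/4}\rceil$. By Property 3 of Lemma 3,
$$\sum_n\Big(\frac{f_n(S)}{4K_n^2}\Big)^2\le\sum_n\frac{2s_nF(S)f_n(S)\,\epsilon^2}{16\,d\,s_n}=\frac{\epsilon^2F(S)^2}{8d}.$$
Hoeffding's inequality and a union bound over $\mathcal X$ give a failure probability of at most $2e^{-3d}<1/2$. By Hölder's inequality,
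$$\sum_nK_n\le N+N^{3/4}(2md)^{1/4}\epsilon^{-1/2}.$$
The second summand dominates, and $d\le C\log(em)$. This gives the required size.

**Third and fourth terms.** Put
$$L=\log_2(2m),\qquad\delta=\frac{\epsilon}{10L},\qquad\tau=\frac{\delta^2}{200L}.$$
Call customer $n$ *heavy* if $s_n\ge\tau$, and *light* otherwise.

- For a heavy customer, take $K_n=\lceil(s_n/\tau)^{1/3}\rceil$ and $\Gamma_n=G_n$.
- For a light customer, take $K_n=1$ and $\pi_n=s_n/\tau$. Independently of everything else, let $\Gamma_n=G_n/\pi_n$ with probability $\pi_n$, and $\Gamma_n=0$ otherwise.

All $\Gamma_n$ are concave and unbiased. The expected size is at most
$$16\rho\sum_n\min\{s_n/\tau,\ (s_n/\tau)^{1/3}\}\le16\rho\min\{2m/\tau,\ N^{2/3}(2m/\tau)^{1/3}\}.$$
By Markov's inequality, the size is at most four times this bound with probability at least $3/4$. Since $1/\tau=O(L^3/\epsilon^2)$, it remains to prove accuracy with probability at least $3/4$.

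Write $E_n(S)=\Gamma_n(w_n(S))-f_n(S)$ and $E=\sum_nE_n$. Fix a level $j\ge j_0$ with $Z_{j+1}\ne Z_j$, and a nonempty set $T$ disjoint from $Z_j$. Define
$$Y_n=E_n(T)-E_n(T\setminus Z_{j+1}),\qquad\beta_n=f_n(T\cap Z_{j+1}),\qquad Q=\sqrt{2^j|T|F(T)} .$$
The $Y_n$ are independent with mean zero. By Lemma 3, $\beta_n\le\min\{f_n(T),2^{j+1}s_n\}$ and $Q\le F(T)$.

For a heavy customer, (4) gives
$$Y_n^2\le f_n(T)\beta_n/K_n^3\le2^{j+1}\tau f_n(T).$$
By Hoeffding's inequality, the sum over heavy customers exceeds $\delta Q$ in absolute value with probability at most $2\exp(-\delta^2|T|/(4\tau))$.

For a light customer, the increment of $f_n$ from $T\setminus Z_{j+1}$ to $T$ lies in $[0,\beta_n]$. By (3), the corresponding increment of $G_n$ lies in $[0,3\beta_n]$. Hence
$$|Y_n|\le3\beta_n/\pi_n\le6\cdot2^j\tau,\qquad\operatorname{Var}Y_n\le9\beta_n^2/\pi_n\le18\cdot2^j\tau f_n(T).$$
By Bernstein's inequality and $\delta Q\le F(T)$, the sum over light customers exceeds $\delta Q$ in absolute value with probability at most $2\exp(-\delta^2|T|/(40\tau))$.

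It follows that
$$|E(T)-E(T\setminus Z_{j+1})|\le2\delta\sqrt{2^j|T|F(T)} \tag{7}$$
fails with probability at most $4e^{-5L|T|}\le4(2m)^{-5|T|}$. At most $m$ levels have $Z_{j+1}\ne Z_j$, and (7) is trivial at all other levels. So (7) holds for all $j\ge j_0$ and all $T$ disjoint from $Z_j$, except with probability at most
$$4m\sum_{k\ge1}m^k(2m)^{-5k}=\frac{4m}{32m^4-1}<\frac14 .$$

Assume this event, and take any nonempty $S$. Put $S_j=S\setminus Z_j$. Then $S_{j_0}=S$, and $S_j=\emptyset$ once $2^j>F(S)$. Moreover, $2^j|S_j|\le\min\{F(S),2^jm\}$. Since $E(\emptyset)=0$, summing (7) with $T=S_j$ gives
$$|E(S)|\le2\delta\sum_{j:\,2^j\le F(S)}\sqrt{F(S)\min\{F(S),2^jm\}} .$$
At most $L$ levels satisfy $F(S)/m<2^j\le F(S)$, and each contributes $F(S)$ to the sum. The lower levels form a geometric series with sum less than $4F(S)$. Therefore
$$|E(S)|\le2\delta(L+4)F(S)\le\epsilon F(S).\qquad∎$$

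### A.6 Proof of Corollary 1

Put $\Psi_n^-(w)=2\gamma q_n\log(1+w)$ and $\Psi_n^+=\Psi_n+\Psi_n^-$. Both functions are non-decreasing and vanish at zero. Both are concave, the second by (1). Since $\Psi_n(w)\ge\lambda q_n\log(1+w)$,
$$\Psi_n^++\Psi_n^-\le(1+4\gamma/\lambda)\Psi_n .$$
Apply Theorem 2 to each of the two families with accuracy $\epsilon/(1+4\gamma/\lambda)$, and subtract the two surrogates. ∎

### A.7 Proof of Lemma 4

The function $\psi$ is not a polynomial, because it vanishes at zero, is not identically zero, and grows at most logarithmically. We can therefore choose $t_0,h,c_0>0$ such that $\psi^{(r+2)}$ has constant sign and absolute value at least $c_0$ on $[t_0,t_0+(r+1)h]$. Writing finite differences as iterated integrals of this derivative gives
$$|\Delta_\eta^2\Delta_h^r\psi(t_0+k\eta)|\ge c_0h^r\eta^2\qquad(0\le k\le K-2). \tag{8}$$

For even $k\in\{0,\dots,K-2\}$ and $\sigma=(\sigma^1,\dots,\sigma^r)$, define
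$$Q(k,\sigma)=\sum_{\zeta\in\{-1,1\}^r}\zeta_1\cdots\zeta_r\big[D(k+1,\zeta_1\sigma^1,\dots,\zeta_r\sigma^r)-D(k,\zeta_1\sigma^1,\dots,\zeta_r\sigma^r)\big].$$
This is unchanged when $D$ is replaced by $D+v$. Let $k$ be a uniformly random even index and let $\sigma$ be uniform on $\Sigma^r$. The triangle inequality and invariance under negation give
$$\mathbb E|Q|\le2^{r+1}\,\mathbb E|D(y)+v|. \tag{9}$$

For any function $\phi$ and any sign $x$, we have $\sum_{\zeta=\pm1}\zeta\,\phi\big(t+h(1+\zeta x)/2\big)=x\,\Delta_h\phi(t)$. Applying this $r$ times yields
$$Q(k,\sigma)=\sum_n\chi_n(\sigma)\,\Delta_\eta^2\Delta_h^re_n(t_0+k\eta),\qquad\chi_n(\sigma)=\prod_{s=1}^r\sigma^s_{u_s(n)} .$$

Consider any sum $X=\sum_nb_n\chi_n$. The words $u(n)$ are distinct, so $\mathbb EX^2=\sum_nb_n^2$. We also have $\mathbb EX^4\le3^r(\mathbb EX^2)^2$, by induction from the trivial case $r=0$. Indeed, write $X=\sum_\ell\sigma^r_\ell X_\ell$, where the $X_\ell$ depend only on $\sigma^1,\dots,\sigma^{r-1}$. Then 4-wise independence, Minkowski's inequality and the induction hypothesis give
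$$\mathbb EX^4\le3\,\mathbb E\Big(\sum_\ell X_\ell^2\Big)^2\le3\Big(\sum_\ell\sqrt{\mathbb EX_\ell^4}\Big)^2\le3^r\Big(\sum_\ell\mathbb EX_\ell^2\Big)^2 .$$
Hölder's inequality, in the form $(\mathbb EX^2)^3\le(\mathbb E|X|)^2\,\mathbb EX^4$, now implies
$$\mathbb E|X|\ge3^{-r/2}\Big(\sum_nb_n^2\Big)^{1/2}. \tag{10}$$

Call a pair $(n,k)$, with $k$ even, *clean* if $\Gamma_n$ has no breakpoint in any of the open intervals
$$\big(t_0+ih+k\eta,\ t_0+ih+(k+2)\eta\big),\qquad i=0,\dots,r .$$
As $i$ and the even index $k$ vary, these intervals are disjoint. Each breakpoint thus spoils at most one of the $PK/2$ pairs, so at least half of the pairs are clean.

For a clean pair, $\Delta_\eta^2\Delta_h^r\Gamma_n(t_0+k\eta)=0$. Hence (8) holds with $e_n$ in place of $\psi$. Let $P_k$ be the number of customers $n$ for which $(n,k)$ is clean. By (10) and $\sqrt{P_k}\ge P_k/\sqrt P$,
$$\mathbb E|Q|\ge3^{-r/2}c_0h^r\eta^2\,\mathbb E\sqrt{P_k}\ge\tfrac12\,3^{-r/2}c_0h^{r+2}\,\frac{\sqrt P}{K^2}.$$
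Together with (9), this proves the lemma. ∎

### A.8 Proof of Theorem 3

**Constants.** Let $r=\lceil13\kappa/\theta\rceil$ and $C_0=4r$. Let $p$ be the largest power of two not exceeding $m^{\theta/5}$. For large $m$ we have $p\ge\max\{4,m^{\theta/6}\}$ and
$$p^r\ge2m^{2\kappa},\qquad1+2rp^4\le m^\theta\le m/2 .$$
Take $t_0,h,c_1$ from Lemma 4, and put
$$c_2=\max\{2,\ (q+\alpha)(t_0+(r+2)h)\},\qquad\epsilon_0=\min\Big\{\frac12,\frac{c_1}{32c_2}\Big\},\qquad\Lambda=\frac{\epsilon_0}\epsilon .$$
Then $1\le\Lambda\le m^\kappa$. In each construction, we choose an integer $P\ge1$ and a real $x\ge1$ with $\sqrt P\,x^2\le\Lambda$. We let $K$ be the least even integer with $K\ge x$. Then $K\le2x$, so
$$\sqrt P\,K^2\le4\Lambda,\qquad P\le p^r,\qquad K\le p^r .$$

**Panels.** A *panel* consists of $b$ groups of $P$ customers, together with $2r$ blocks of address sites. These sites attract only the customers of that panel. For each $s\in[r]$ there are two blocks.

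- The *sign block* has one site for each $\sigma\in\Sigma$. Its attraction for customer $n$ is $h(1+\sigma_{u_s(n)})/2$.
- The *digit block* has one site for each $i\in\{0,\dots,p-1\}$ with $ip^{s-1}<K$. Its attraction is $t_0/r+ip^{s-1}\eta$ for every customer of the panel.

A panel has at most $2rp^4$ address sites. By writing $k$ in base $p$, any address $y$ is realized by opening one site from each block. This gives $w_n=a_n(y)$ throughout the panel.

Further *control sites* will realize every vector $\omega\in\{0,1\}^b$, adding $\eta$ to the arguments of group $i$ exactly when $\omega_i=1$. Call the resulting sets $S(y,\omega)$ *test sets*. In the constructions for (i) and (ii), the error $E=F-\widetilde F$ will satisfy
$$E(S(y,\omega))=E(S(y,0))+\sum_{i=1}^b\omega_i\,(D_i(y)+v_i). \tag{11}$$
Here $D_i$ is the function $D$ of group $i$, and $v_i$ does not depend on $y$ or $\omega$.

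Suppose that the customers of the panel have at most $bPK/8$ breakpoints in total. Then at least half of its groups have at most $PK/4$ breakpoints. By Lemma 4, some address $y$ satisfies
$$\sum_i|D_i(y)+v_i|\ge\frac{c_1b\sqrt P}{2K^2}. \tag{12}$$
By (11), the left side is the difference between the largest and smallest errors as $\omega$ varies. Some test set therefore has
$$|E|\ge\frac{c_1\,bP}{4\sqrt P\,K^2}\ge\frac{c_1\,bP}{16\Lambda}>c_2\,\epsilon\,bP. \tag{13}$$

**Replication.** It suffices to build an instance with $N'\le N$ customers. To reach $N$, copy each customer $\lfloor N/N'\rfloor$ times and give zero attractions to the remaining customers. Given a surrogate for this larger instance, sum the functions of identical customers, absorb the constants from the remaining ones, and divide by $\lfloor N/N'\rfloor$. The result is a surrogate of no larger size for the smaller instance. Relative error is preserved, and additive error $\epsilon N$ becomes at most $2\epsilon N'$.

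**Proof of (i).** Put $\ell=\lfloor\log_2(2m/C)\rfloor$ and $d'=\lfloor C/4\rfloor\ell$, so that $d'\ge d/16$. Set
$$b=\min\{N,d'\},\quad N_1=\min\{N,d'\Lambda^2\},\quad P=\lfloor N_1/b\rfloor,\quad x=(b\Lambda^2/N_1)^{1/4}.$$
Then $P,x\ge1$ and $\sqrt P\,x^2\le\Lambda$. Use a single panel, so that $N_1/2\le N'=bP\le N$.

Add $\lfloor C/4\rfloor$ control blocks, each with $2^\ell$ sites indexed by $\{0,1\}^\ell$. Assign to each group its own pair consisting of a control block and a coordinate in $[\ell]$. A site of that block attracts the group by $\eta$ if its index has a one in that coordinate. All other attractions of control sites are zero. Opening one site per control block realizes any $\omega$, and (11) holds with $v_i=0$.

There are at most $m/2$ control sites and at most $m/2$ address sites. Unused sites receive zero attractions. A test set opens $2r+\lfloor C/4\rfloor\le C$ sites, so it is feasible. By (13) and $c_2\ge2$, every surrogate with additive error $2\epsilon N'$ has size greater than
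$$\frac{N'K}8\ge\frac{N_1x}{16}=\frac1{16}\min\{N\Lambda^{1/2},\ N^{3/4}d'^{\,1/4}\Lambda^{1/2},\ d'\Lambda^2\}\ge cB_{\rm add}.$$

Every attraction is at most $t_0+h$, so $R=O(\log C)$. If at most one site per block may be opened, all test sets remain feasible and $w_n\le t_0+(2r+1)h$. In that case $R=O(1)$.

**Proof of (ii).** Put $m'=\lfloor m^{1-\theta}\rfloor$, $C'=\min\{\lfloor C/2\rfloor,m'\}$ and $N_1=\min\{N,m'\Lambda^2\}$. Let
$$x=\min\big\{\Lambda^{1/2},\ (m'C'\Lambda^2/N_1)^{1/4},\ (m'\Lambda^2/N_1)^{1/3}\big\}\ge1 .$$
This choice ensures that $N_1\le m'\min\{C',x\}\Lambda^2/x^4$. Define, in order, the positive integers
$$b=\big\lfloor\min\{C',x,\sqrt{N_1}\}\big\rfloor,\qquad H=\Big\lfloor\min\Big\{\frac{m'}b,\frac{N_1}{b^2}\Big\}\Big\rfloor,\qquad P=\Big\lfloor\min\Big\{\frac{\Lambda^2}{x^4},\frac{N_1}{Hb^2}\Big\}\Big\rfloor .$$
Then $\sqrt P\,x^2\le\Lambda$, and $N'=Hb^2P$ satisfies $N'\le N_1$. If the last entry attains any of these three minima, then $N'\ge N_1/4$. Otherwise
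$$N'\ge\frac{m'\min\{C',x\}\Lambda^2}{8x^4}\ge\frac{N_1}8 .$$

Build $H$ disjoint clusters, each with $b$ panels and $b$ control sites. Control site $i$ of a cluster attracts group $i$ of *every* panel in that cluster by $\eta$, and attracts nobody else. The number of sites used is at most $Hb(1+2rp^4)\le m'm^\theta\le m$.

Suppose that a surrogate has size at most $N'K/8$. Then one of the $Hb$ panels has at most $bPK/8$ breakpoints. Its test sets open an address of that panel and any subset of the control sites of its cluster. They contain at most $2r+b\le C$ sites. Customers of other panels are unaffected by $y$, so (11) holds. Here $v_i$ is the sum of $e_n(\eta)-e_n(0)$ over group $i$ of the other panels in the cluster.

On a test set, the arguments are bounded as follows.

- The $bP$ customers of the chosen panel have $w_n\le t_0+(r+1)h$.
- The other customers of its cluster, fewer than $b^2P$ in number, have $w_n\le\eta=h/K\le h/b$.
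- All remaining customers have $w_n=0$.

Since $\psi(w)\le(q+\alpha)w$, we obtain $F\le c_2bP$ on every test set. By (13), the surrogate does not have relative error $\epsilon$. Every surrogate with relative error $\epsilon$ therefore has size greater than $N'K/8\ge N_1x/64$.

If $N_1<N$, then $N_1x\ge m'\Lambda^2$. If $N_1=N$, then
$$N_1x=\min\{N\Lambda^{1/2},\ N^{3/4}(m'C')^{1/4}\Lambda^{1/2},\ N^{2/3}m'^{\,1/3}\Lambda^{2/3}\}.$$
We have $m'\ge m^{1-\theta}/2$ and $C'\ge Cm^{-\theta}/4$, so in both cases the size is at least $cm^{-\theta}B_{\rm rel}$.

All positive attractions lie between $\min\{t_0/r,h/K\}$ and $t_0+h$, and $K\le2m^{\kappa/2}$. Hence $\rho=O(\log m)$.

**Proof of (iii).** Use one panel with $b=N$, $P=1$ and $x=\Lambda^{1/2}$. Add a single control site that attracts every customer by $\eta$. Let $S_0(y)$ and $S_1(y)$ realize address $y$ with this site closed and open, respectively. All the errors $e_n$ have the same sign, so
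$$|E(S_0(y))|+|E(S_1(y))|=\sum_n\big(|e_n(a_n(y))|+|e_n(a_n(y)+\eta)|\big)\ge\sum_n|D_n(y)| .$$

Suppose that the size is at most $NK/8$. Then (12) holds for some $y$, with all $v_i=0$. As in (13), one of the two sets has error greater than $\epsilon N$. The size must therefore exceed
$$NK/8\ge N\Lambda^{1/2}/8\ge cN\epsilon^{-1/2}.$$
The statements about $R$ follow as in (i). ∎
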